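# A short proof of the risk expansion for the shrinkage Cholesky factor estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the second-order expansion, due to Chanohara, Nakagawa and Wakaki, of the Kullback–Leibler risk of the covariance estimator obtained by ridge regression on the Cholesky factor. As in their theorem, the data are normal, the dimension is fixed, the penalizing parameters are nonrandom and bounded, and the covariance matrix is any positive-definite matrix. One application of the mean value theorem removes the penalty from the residual variances. The risk then factors by independence and follows from the bias–variance formula of ridge regression. A small addition improves the remainder from $O(n^{-5/2})$ to $O(n^{-3})$.

**keywords:** covariance estimation, modified Cholesky decomposition, ridge regression, Kullback–Leibler risk, asymptotic expansion.

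## 1 Introduction

Our aim is to simplify the risk calculation for a shrinkage estimator of a $p\times p$ covariance matrix $\Sigma$. Many multivariate procedures use $\Sigma^{-1}$, and the inverse of the sample covariance matrix is unstable unless the sample size $n$ is much larger than $p$. Pourahmadi (1999) parametrized $\Sigma$ by the coefficients and residual variances of successive regressions, and Huang et al. (2006) regularized these coefficients by penalizing the normal likelihood.

Chanohara, Nakagawa and Wakaki (n.d.), hereafter CNW, fitted each regression by ridge regression. Their main result (CNW, Theorem 3.2) expands the Kullback–Leibler risk through order $n^{-2}$, for normal data, fixed $p$ and bounded nonrandom penalties. Their proof, the only earlier one we know, expands the estimated coefficients and variances in powers of $n^{-1/2}$ through the fourth, multiplies the series, and averages term by term. The remainders of those series are bounded only in probability, so the averaging also calls for moment estimates.

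We avoid these series. The ridge residual variance differs from the least squares one by a quantity of order $n^{-2}$, and the loss is almost stationary in that variable, so the difference can be dropped. The least squares residual variance is independent of the ridge coefficients. What is left is the mean prediction error of ridge regression, which is explicit given the design. All remainders are bounded in the mean.

The tools are classical. The regression-by-regression decomposition of the loss appears in Verzelen (2010, Section 4.1) and in CNW (Lemma 3.3), and Verzelen's Proposition 4.1 gives the exact risk without a penalty. The ridge identities go back to Hoerl and Kennard (1970). Mori and Suzuki (2016) studied the Kullback–Leibler risk of ridge-type coefficients paired with an unpenalized residual covariance. Dubbs (2025) used inverse Wishart moments to expand a different ridge criterion in fixed dimension. Our contribution is the reduction described above. We take for granted only the distribution theory of the normal linear model and standard formulas for chi-square moments and the digamma function.

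Section 2 defines the estimator. Section 3 proves the expansion and deduces consistency and the optimal penalty, and Section 4 treats an unknown mean. Section 5 comments on the argument.

## 2 The Cholesky factor and its ridge estimator

### 2.1 The regression parametrization

Let $(y_1,\dots,y_p)'\sim N_p(0,\Sigma)$ with $\Sigma=(\sigma_{ij})$ positive-definite, and let $\Sigma_k$ be the leading $k\times k$ block of $\Sigma$. Regressing each coordinate on its predecessors gives

$$
y_j=(y_1,\dots,y_{j-1})\phi_j+\varepsilon_j,\qquad \phi_j=\Sigma_{j-1}^{-1}(\sigma_{1j},\dots,\sigma_{j-1,j})', \tag{2.1}
$$

where $\varepsilon_j\sim N(0,\sigma_j^2)$ is independent of $y_1,\dots,y_{j-1}$. For $j=1$ there are no regressors, and traces and quadratic forms of empty matrices are read as zero.

Let $T$ be the matrix with $j$-th row $(-\phi_j',1,0,\dots,0)$, and let $D^2=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Then $T\Sigma T'=D^2$, that is, $\Sigma^{-1}=T'D^{-2}T$.

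### 2.2 The estimator and the loss

Let $Y$ be an $n\times p$ matrix with independent $N_p(0,\Sigma)$ rows, where $n>p$. Write $y_{(j)}$ for its $j$-th column and $Y_k$ for its first $k$ columns. Given $\boldsymbol\lambda=(\lambda_2,\dots,\lambda_p)'$ with $\lambda_j\ge0$, and with $\lambda_1=0$, put

$$
\hat\phi_j=(Y_{j-1}'Y_{j-1}+\lambda_jI)^{-1}Y_{j-1}'y_{(j)},\qquad
\hat\sigma_j^2=\frac1n\|y_{(j)}-Y_{j-1}\hat\phi_j\|^2. \tag{2.2}
$$

Substituting these into $T$ and $D$ defines the estimator $\hat\Sigma=\hat\Sigma_{\rm PLSE}(\boldsymbol\lambda)$ of CNW by $\hat\Sigma^{-1}=\hat T'\hat D^{-2}\hat T$. The loss is

$$
KL(\Sigma,\hat\Sigma)=\mathrm{tr}(\Sigma\hat\Sigma^{-1})-\log|\Sigma\hat\Sigma^{-1}|-p .
$$

## 3 The risk of the $L_2$ penalized least squares estimator

### 3.1 Large sample properties

Throughout, $p$ and $\Sigma$ are fixed and $n\to\infty$. The $\lambda_j\ge 0$ are nonrandom and may depend on $n$, subject to $\lambda_j=O(1)$.

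We begin by splitting the loss into one term for each regression.

**Lemma 3.1.** *Let $\ell(q,v)=(1+q)/v+\log v-1$. Then*

$$
KL(\Sigma,\hat\Sigma)=\sum_{j=1}^p\ell\big(q_j,\hat\sigma_j^2/\sigma_j^2\big),\qquad
q_j=\frac{(\hat\phi_j-\phi_j)'\Sigma_{j-1}(\hat\phi_j-\phi_j)}{\sigma_j^2}.
$$

See Appendix A.1 for the verification.

Now fix $j$ and drop it from $\phi_j,\hat\phi_j,\sigma_j,\hat\sigma_j,\lambda_j$ and $q_j$. Put

$$
\Gamma=\Sigma_{j-1},\quad X=Y_{j-1},\quad W=X'X,\quad V=W^{-1},\quad G=(W+\lambda I)^{-1},
$$

and let

$$
b=VX'y_{(j)},\qquad u=\frac{\|y_{(j)}-Xb\|^2}{n\sigma^2}
$$

be the least squares coefficient and the normalized residual variance. By the theory of the normal linear model, conditionally on $X$,

$$
b\sim N(\phi,\sigma^2V)\quad\text{and}\quad nu\sim\chi^2_{n-j+1}\quad\text{are independent.} \tag{3.1}
$$

This law of $u$ does not involve $X$, so $u$ is independent of $(X,b)$. Since the least squares residual is orthogonal to the columns of $X$,

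$$
\hat\phi=GWb=b-\lambda Gb,\qquad
\frac{\hat\sigma^2}{\sigma^2}=u+d,\qquad d=\frac{\lambda^2\,b'GWGb}{n\sigma^2}\ge0. \tag{3.2}
$$

In particular, $u$ is independent of $(q,d)$. For $j=1$ we have $q=d=0$.

For a random scalar, vector or matrix $A$, write $A=O_m(n^{-a})$ if $E\|A\|^r=O(n^{-ar})$ as $n\to\infty$ for every fixed $r\ge1$. By Hölder's inequality these orders multiply in the usual way. Moreover, $A=O_m(n^{-a})$ implies $E[A]=O(n^{-a})$.

**Lemma 3.2.** *For each $j$:*

1. *$u=1+O_m(n^{-1/2})$ and $u^{-1}=O_m(1)$;*
2. *$E[V]=\Gamma^{-1}/(n-j)$, and both $V$ and $G$ are $n^{-1}\Gamma^{-1}+O_m(n^{-3/2})$;*
3. *$q=O_m(n^{-1})$ and $d=O_m(n^{-2})$.*

Appendix A.2 derives these from (3.1). We can now prove the theorem of CNW.

**Theorem 3.1.** *For normal data, fixed $p$, any positive-definite $\Sigma$ and bounded nonrandom $\lambda_j\ge0$,*

$$
E\big[KL(\Sigma,\hat\Sigma_{\rm PLSE}(\boldsymbol\lambda))\big]
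=\frac{p(p+1)}{2n}+\Big\{\frac p{12}(10p^2+21p+13)+\sum_{j=2}^pc_j\Big\}\frac1{n^2}+O(n^{-5/2}), \tag{3.3}
$$

*where*

$$
c_j=\frac{\phi_j'\Sigma_{j-1}^{-1}\phi_j}{\sigma_j^2}\,\lambda_j^2-2\,\mathrm{tr}(\Sigma_{j-1}^{-1})\,\lambda_j .
$$

*Proof.* Set $c_1=0$. By Lemma 3.1 and (3.2), the $j$-th term of the risk is $R_j=E[\ell(q,u+d)]$.

*Step 1: remove $d$.* Since $\partial\ell/\partial v=(v-1-q)/v^2$, the mean value theorem and Lemma 3.2 give

$$
|\ell(q,u+d)-\ell(q,u)|\le \frac{d\,(|u-1|+d+q)}{u^2}=O_m(n^{-5/2}).
$$

As $u$ is independent of $q$ and $E[u^{-1}]=n/(n-j-1)$,

$$
R_j=\frac{n}{n-j-1}\,(1+E[q])+E[\log u]-1+O(n^{-5/2}). \tag{3.4}
$$

*Step 2: compute $E[q]$.* Given $X$, the vector $\hat\phi-\phi$ has mean $-\lambda G\phi$ and covariance $\sigma^2GWG$. From $G=V-\lambda VG$ we get $GWG=G-\lambda G^2=V-\lambda(V+G)G$. Hence, exactly,

$$
E[q\mid X]=\mathrm{tr}(\Gamma V)-\lambda\,\mathrm{tr}\{\Gamma(V+G)G\}+\frac{\lambda^2}{\sigma^2}\,\phi'G\Gamma G\phi. \tag{3.5}
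$$

By Lemma 3.2, the first term has mean $(j-1)/(n-j)$. In the other two terms, replacing $V$ and $G$ by $n^{-1}\Gamma^{-1}$ gives $c_jn^{-2}$, with error $O_m(n^{-5/2})$. Thus

$$
1+E[q]=\frac{n-1}{n-j}+\frac{c_j}{n^2}+O(n^{-5/2}). \tag{3.6}
$$

*Step 3: collect terms.* We have

$$
\frac{n(n-1)}{(n-j)(n-j-1)}-1=\frac{2j}{n}+\frac{3j^2+j}{n^2}+O(n^{-3}).
$$

The digamma function satisfies $\psi(x)=\log x-\frac1{2x}-\frac1{12x^2}+O(x^{-4})$ (Abramowitz and Stegun, 1964, 6.3.18), so

$$
E[\log u]=\psi\Big(\frac{n-j+1}2\Big)-\log\frac n2=-\frac jn-\Big(\frac{j^2}2-\frac16\Big)\frac1{n^2}+O(n^{-3}).
$$

Together with (3.4) and (3.6), these give

$$
R_j=\frac jn+\Big(\frac52j^2+j+\frac16+c_j\Big)\frac1{n^2}+O(n^{-5/2}).
$$

Summing over $j=1,\dots,p$ gives (3.3). □

The same argument yields a smaller remainder if the errors in Steps 1 and 2 are averaged before they are bounded.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, the remainder in (3.3) is $O(n^{-3})$.*

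The additional lines are in Appendix A.3. Consistency (CNW, Theorem 3.1) also needs no separate expansion.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\hat\Sigma\to\Sigma$ in probability.*

*Proof.* The loss is the sum of the nonnegative quantities $x-\log x-1$ over the eigenvalues $x$ of $\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$. Its mean tends to zero, so all these eigenvalues tend to $1$ in probability. □

### 3.2 The optimal penalizing parameter

Each $c_j$ is a quadratic in $\lambda_j$ alone, with positive leading coefficient when $\phi_j\ne0$. By (2.1), this condition is equivalent to $(\sigma_{1j},\dots,\sigma_{j-1,j})'\neq0$. Completing the square gives Theorem 3.3 of CNW, with the improved remainder.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\phi_j\ne0$ for $j=2,\dots,p$. The coefficient of $n^{-2}$ in (3.3) is minimized by $\boldsymbol\lambda_*=(\lambda_{2*},\dots,\lambda_{p*})'$, where*

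$$
\lambda_{j*}=\frac{\sigma_j^2\,\mathrm{tr}(\Sigma_{j-1}^{-1})}{\phi_j'\Sigma_{j-1}^{-1}\phi_j},
$$

*and*

$$
E\big[KL(\Sigma,\hat\Sigma_{\rm PLSE}(\boldsymbol\lambda_*))\big]
=\frac{p(p+1)}{2n}+\Big\{\frac p{12}(10p^2+21p+13)-\sum_{j=2}^p\lambda_{j*}\mathrm{tr}(\Sigma_{j-1}^{-1})\Big\}\frac1{n^2}+O(n^{-3}).
$$

## 4 The risk when the mean is unknown

Now let the rows of $Y$ be independent $N_p(\mu,\Sigma)$ vectors, and put $N=n-1$. In this case CNW apply (2.2) to the column-centered matrix $\tilde Y$, with divisor $N$ in place of $n$. The following statement contains their Theorems 4.1–4.3.

**Theorem 4.1.** *For this estimator and every $\mu$, all results of Section 3 from Theorem 3.1 onward hold with $N$ in place of $n$, their other assumptions being unchanged. In terms of $n$,*

$$
E[KL(\Sigma,\hat\Sigma)]=\frac{p(p+1)}{2n}+\Big\{\frac p{12}(10p^2+27p+19)+\sum_{j=2}^pc_j\Big\}\frac1{n^2}+O(n^{-3}).
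$$

*Proof.* Let $H$ be an $n\times N$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)'$. Then $Z=H'Y$ has $N$ independent $N_p(0,\Sigma)$ rows, and $Z'Z=\tilde Y'\tilde Y$. The formulas (2.2) use the data only through the inner products of the columns. Hence the estimator is exactly that of Section 2 computed from $Z$. For the last assertion, substitute $N^{-1}=n^{-1}+n^{-2}+O(n^{-3})$. □

## 5 Discussion

The proof accounts for each term of (3.3). The terms free of $\boldsymbol\lambda$ are those of the sample covariance matrix. The quantity $c_j$ comes entirely from (3.5): its negative part is the variance saved by shrinkage, and its positive part is the squared bias. The penalty also changes $\hat\sigma_j^2$ at order $n^{-2}$. This change does not affect the $n^{-2}$ term of the risk, because $\partial\ell/\partial v$ vanishes at $(q,v)=(0,1)$.

Like the theorems of CNW, our results concern fixed $p$ and nonrandom penalties. They do not cover growing dimension or penalties chosen by cross-validation.

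## Appendix

### A.1 Proof of Lemma 3.1

For a fixed vector $\beta$, (2.1) shows that $y_j-(y_1,\dots,y_{j-1})\beta$ has variance $\sigma_j^2+(\beta-\phi_j)'\Sigma_{j-1}(\beta-\phi_j)$. Evaluating this algebraic identity at $\beta=\hat\phi_j$ gives $(\hat T\Sigma\hat T')_{jj}=\sigma_j^2(1+q_j)$. Therefore

$$
\mathrm{tr}(\Sigma\hat\Sigma^{-1})=\mathrm{tr}(\hat D^{-2}\hat T\Sigma\hat T')=\sum_{j=1}^p(1+q_j)\frac{\sigma_j^2}{\hat\sigma_j^2}.
$$

Also $|\Sigma\hat\Sigma^{-1}|=\prod_j\sigma_j^2/\hat\sigma_j^2$, because $|T|=|\hat T|=1$. □

### A.2 Proof of Lemma 3.2

*Part 1.* Let $\xi\sim\chi^2_{n-k}$ with $k$ fixed, and let $r$ be a positive integer. The variable $\xi-(n-k)$ is a sum of $n-k$ independent, identically distributed, centered variables with all moments finite, so its $2r$-th moment is $O(n^r)$. Also $E[\xi^{-r}]=\prod_{i=1}^r(n-k-2i)^{-1}$ for $n-k>2r$. Hence

$$
\frac\xi n=1+O_m(n^{-1/2}),\qquad \frac n\xi=1+\frac n\xi\Big(1-\frac\xi n\Big)=1+O_m(n^{-1/2}). \tag{A.1}
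$$

Taking $\xi=nu$ proves Part 1. For the other parts we may assume $j\ge2$.

*Part 2.* For every fixed vector $a\ne0$,

$$
\frac{a'\Gamma^{-1}a}{a'Va}\sim\chi^2_{n-j+2}. \tag{A.2}
$$

This classical fact (Muirhead, 1982, Theorem 3.2.12) is another instance of (3.1). Indeed, the ratio is unchanged when $(X,\Gamma,a)$ is replaced by $(XM,M'\Gamma M,M'a)$ with $M$ nonsingular, so we may take $a=(0,\dots,0,1)'$. Then $1/(a'Va)$ is the residual sum of squares of the last column of $X$ on the other $j-2$ columns, and $1/(a'\Gamma^{-1}a)$ is the error variance of that regression.

By (A.1) and (A.2),

$$
E[a'Va]=\frac{a'\Gamma^{-1}a}{n-j},\qquad a'Va=\frac{a'\Gamma^{-1}a}{n}+O_m(n^{-3/2}).
$$

Polarization gives both claims about $V$. The claim about $G$ follows because $0\le G\le V$, whence $G-V=-\lambda VG=O_m(n^{-2})$.

*Part 3.* By (3.1), $b-\phi=\sigma V^{1/2}z$ with $z\sim N(0,I)$, so $b-\phi=O_m(n^{-1/2})$. By (3.2), $\hat\phi-\phi=(b-\phi)-\lambda Gb=O_m(n^{-1/2})$, and thus $q=O_m(n^{-1})$. Finally $GWG\le V$, so $d\le\lambda^2b'Vb/(n\sigma^2)=O_m(n^{-2})$. □

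### A.3 Proof of Proposition 3.1

In Step 1, for $v\ge u$ we have $|\partial^2\ell/\partial v^2|\le2(1+q)u^{-3}+u^{-2}=O_m(1)$. Taylor's theorem and $dq=O_m(n^{-3})$ then give

$$
\ell(q,u+d)-\ell(q,u)=d\,(u^{-1}-u^{-2})+O_m(n^{-3}).
$$

Here $d$ is independent of $u$, $E[d]=O(n^{-2})$, and both $E[u^{-1}]$ and $E[u^{-2}]$ are $1+O(n^{-1})$. So the error in (3.4) is $O(n^{-3})$.

In Step 2, the differences $V-n^{-1}\Gamma^{-1}$ and $G-n^{-1}\Gamma^{-1}$ are $O_m(n^{-3/2})$. Their means are $O(n^{-2})$, by the formula for $E[V]$ and $G-V=O_m(n^{-2})$. The last two terms of (3.5) are quadratic in $(V,G)$. Each error term therefore contains either one difference and a factor $n^{-1}\Gamma^{-1}$, or two differences. In both cases its mean is $O(n^{-3})$, so the error in (3.6) is $O(n^{-3})$.

Step 3 introduces only errors of order $n^{-3}$. □
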